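# Black-box Optimization with Unknown Constraints for Arbitrary Model Classes: The Price Is Half a Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for Gaussian Process and Neural Tangent Kernel (NTK) surrogates suggest that unknown constraints do not change the rate of black-box optimization. We show that this fails outside the kernel regime, and we determine the exact worst-case loss. Let the objective and the constraints belong to arbitrary function classes, each of which can be optimized over any known feasible set with regret $T^{(p+1)/(p+2)}$, the rate of dimension $p$. We give a reduction whose positive regret and constraint violation under unknown constraints are both $\tilde O(T^{(2p+3)/(2p+5)})$, the rate of dimension $p+1/2$. It needs no kernel, convexity, entropy bound, eluder dimension or safe starting point. For every integer $p\ge 0$ we prove a matching lower bound using small ReLU networks. In particular, a constraint with two neurons turns $\sqrt T$ into $T^{3/5}$. We also find the optimal trade-off when violation is given priority over regret. On the same networks, every optimistic feasibility rule loses at least a full dimension.

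## 1 INTRODUCTION

In engineering design, dose finding and hyperparameter tuning, the experiment that measures the quality of a design is often the only way to learn whether it is admissible. Constrained Black-box Optimization (CBO) therefore fits surrogates to both the objective and the constraints [Gardner et al., 2014, Gelbart et al., 2014].

Most of the theory concerns Gaussian Processes. Zhou and Ji [2022] control the signed sum of the constraint values. Xu et al. [2023] bound regret and violation without such cancellation, by optimizing over the points that a Lower Confidence Bound (LCB) cannot rule out. Nguyen et al. [2024] treat decoupled evaluations, and Gangrade et al. [2024] treat unknown polytopes. These bounds have the same order as those of the corresponding unconstrained optimistic algorithms.

Phan-Trong et al. [2025] carry the LCB principle over to deep networks in their Neural-CBO algorithm. They state regret and violation bounds of order $\gamma_T\sqrt T$, where $\gamma_T$ is the maximum information gain of the NTK. This is again the unconstrained order, but the unknown functions must still lie in a kernel space.

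Beyond kernels, existing guarantees rely on additional structure. Examples are a bounded eluder dimension [Russo and Van Roy, 2013, Sridharan and Yoo, 2024], or convexity and entropy conditions on the constraint class [Hu et al., 2025]. The general framework of Foster et al. [2021] pays for an estimation complexity. To our knowledge, the following question has not been answered: *if a model class can be optimized under known constraints, how much is lost when the constraints are unknown?*

Our contributions are as follows.

- We propose Ladder-CBO, which turns optimizers for known feasible sets into an optimizer for unknown constraints. For arbitrary function classes it loses at most half a dimension (Theorem 4.2).
- We show that no algorithm loses less in general, even with a known objective and a single constraint computed by a small ReLU network (Theorem 4.4). Keeping the violation at the known-constraint rate forces linear regret.
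- We show that the optimistic feasibility principle is suboptimal however the confidence bounds are built. Its violation can be linear on problems where $\tilde O(T^{3/5})$ is attainable (Corollary 5.2).

Several ingredients have precedents. Searching over objective levels is the level-set method of convex optimization [Aravkin et al., 2019], and cautious search under asymmetric costs appears in Kleinberg and Leighton [2003]. Elimination by random sampling follows Clarkson [1995] and the leave-one-out analysis of active learning [Hanneke and Yang, 2015]. Our stability bound uses the random-subset information argument of Steinke and Zakynthinou [2020], and we estimate total variation as in Canonne and Rubinfeld [2014]. Li et al. [2022] identified threshold functions as a source of large eluder dimension. The main new tool is the *ghost score* of Section 3.3, which uses an arbitrary noisy optimizer to discard points that have never been evaluated.

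## 2 PROBLEM SETTING

We consider

$$\min_{x\in\mathcal D} f(x)\quad\text{subject to}\quad c_i(x)\le 0,\quad i=1,\dots,K.$$

Write $h_0=f$ and $h_i=c_i$. Each $h_i$ is an unknown member of a known class $\mathcal F_i$ of functions $\mathcal D\to[-1,1]$. We assume that a feasible minimizer $x^*$ exists and put $f^*=f(x^*)$. Evaluations are coupled: evaluating $x$ returns all $K+1$ values $h_i(x)$, each with independent $\mathcal N(0,1)$ noise. The budget is $T\ge16$ evaluations.

We write $[a]^+=\max\{a,0\}$ and TV for total variation distance. The letter $C$ denotes absolute constants.

## 3 LADDER-CBO: A REDUCTION FROM UNKNOWN TO KNOWN CONSTRAINTS

The method has two layers. The inner layer looks for a feasible point whose objective value meets a given target. The outer layer searches for the right target.

### 3.1 THE OPTIMIZER FOR AN ARBITRARY CLASS

**Assumption 3.1** (Dimension $p$ under known constraints). There are $S\ge1$ and $p\ge0$ with the following property. For every $i$, every $\rho\in(0,1]$ and every nonempty finite $A\subseteq\mathcal D$, a randomized algorithm $\mathsf{Opt}_i(A,\rho)$ makes at most $S\rho^{-p-2}$ queries, all in $A$, and returns a point $\hat x\in A$. If its queries are answered by any $h\in\mathcal F_i$ plus $\mathcal N(0,1)$ noise, then $h(\hat x)\le\min_Ah+\rho$ with probability at least $1/2$.

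This holds whenever expected regret $O(T^{(p+1)/(p+2)})$ is attainable uniformly over known feasible sets: return a random iterate and apply Markov's inequality. Linear models have $p=0$, and Lipschitz functions of $d$ variables have $p=d$.

**Assumption 3.2** (Discretization). There is a known set $\mathcal D_T\subseteq\mathcal D$ of $N$ points such that every $x\in\mathcal D$ has some $x'\in\mathcal D_T$ with $|h(x)-h(x')|\le1/T$ for all $h\in\bigcup_i\mathcal F_i$.

Only $\log N$ enters our bounds. For Hölder functions on a bounded subset of $\mathbb R^d$, it is $O(d\log T)$.

### 3.2 THE TARGET PROBLEM

For a target $\tau\in[-1,1]$, the *excess* of a point is

$$\ell_\tau(x)=\max\{0,\ f(x)-\tau,\ c_1(x),\dots,c_K(x)\}\in[0,2].$$

**Definition 3.3.** An *$(n,\epsilon)$-solver* receives $\tau$ and makes $n$ evaluations. Whenever $\tau\ge f^*$, they must satisfy $\mathbb E\sum_{t\le n}\ell_\tau(x_t)\le n\epsilon$. Nothing is required of the excess when $\tau<f^*$.

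To construct a solver, fix a power of two $\eta_0\le1$ and set

$$\mathcal E=\{1,\tfrac12,\dots,\eta_0\},\qquad J=|\mathcal E|,\qquad s=\lceil S\eta_0^{-p}\rceil,\qquad \Lambda=\Big\lceil C_0\log\frac{2N(K+1)s}{\eta_0}\Big\rceil,$$

where $C_0$ is a large absolute constant. For $\rho\in\mathcal E$, the algorithm $\mathsf{Opt}_i(A,\rho)$ makes at most $s/\rho^2$ queries.

Put $\theta_0=\tau+1/T$ and $\theta_i=1/T$ for $i\ge1$. Let $g_i=h_i-\theta_i\in[-3,2]$ and $g=\max_ig_i$. Then $\ell_\tau\le[g]^++1/T$. If $\tau\ge f^*$, Assumption 3.2 provides a point $x^\circ\in\mathcal D_T$ with $g(x^\circ)\le0$.

### 3.3 THE GHOST SCORE

Assumption 3.1 supplies no confidence bounds, and each optimizer sees only one function. We obtain a substitute by measuring how much an optimizer would react if a point $x$ were added to its search set.

Fix $i$, a scale $\rho\in\mathcal E$ and a set $Z\subseteq\mathcal D_T$. Let $r=\lfloor1/(576\rho^2)\rfloor$. One *trial* is defined as follows.

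1. Draw a random seed. Imagine a table whose row $z\in Z$ holds independent noisy evaluations of $h_i(z)$. For $B\subseteq Z$, run $\mathsf{Opt}_i(B,\rho)$ with this seed, answering its $j$-th query at $z$ by entry $j$ of row $z$. The *footprint* $\Phi(B)$ records the returned point, together with the points queried more than $r$ times and their query counts. The footprint $\Phi(\emptyset)$ is a separate symbol.
2. Draw a dummy row of $r$ independent $\mathcal N(\theta_i,1)$ variables. For $x\in\mathcal D_T\setminus Z$, let $\Phi_x(B)$ be the footprint of the run on $B\cup\{x\}$, with queries at $x$ answered from the dummy row. Set $\Phi_x(B)=\bot$ if that run queries $x$ more than $r$ times or returns $x$.
3. With the seed, table and dummy row fixed, let $Q$ and $P_x$ be the laws of $\Phi(B)$ and $\Phi_x(B)$ for a uniformly random $B\subseteq Z$. Draw one such $B$, put $\phi=\Phi(B)$, and output
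$$X(x)=\big[1-P_x(\phi)/Q(\phi)\big]^+\in[0,1].$$

The *ghost score* is $d_{i,\rho}(x\mid Z)=\mathbb E\,X(x)$, where the expectation covers all the randomness of the trial. The following lemma plays the role of a confidence bound.

**Lemma 3.4.** *Under Assumption 3.1:*

*(a) One trial computes $X(x)$ for all $x\in\mathcal D_T\setminus Z$ from at most $(|Z|+s)/\rho^2$ evaluations, all in $Z$.*

*(b) If $|g_i(x)|\le6\rho$ and $g_i(z)>g_i(x)+\rho$ for all $z\in Z$, then $d_{i,\rho}(x\mid Z)\ge3/8$.*

*(c) If $Y\subseteq\mathcal D_T$ and $|g_i|\le6\rho$ on $Y$, then at most $10^5s\Lambda$ points $x\in Y$ have $d_{i,\rho}(x\mid Y\setminus\{x\})>1/4$.*

### 3.4 LADDER-CBO ALGORITHM

To *classify* a point $x$, go through $\eta=1,\frac12,\dots,\eta_0$. At each stage, estimate every $g_i(x)$ from $2\Lambda/\eta^2$ fresh evaluations. If the largest estimate exceeds $2\eta$, stop and give $x$ the *type* $(i,\eta)$, where $i$ is the maximizing index. If this never happens, call $x$ *good*.

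**Algorithm 1** (Target solver)

**Input:** a target $\tau$. Set $A=\mathcal D_T$ and $m=4\cdot10^5(K+1)J^2s\Lambda$. Repeat the following epoch at most $\Lambda$ times.

1. Draw $\min\{m,|A|\}$ points uniformly from $A$ without replacement and classify them. If one is good, evaluate it in all remaining rounds.
2. Otherwise remove the drawn points from $A$, and let $Z_{i,\eta}$ consist of those of type $(i,\eta)$.
3. For each type $(i,\eta)$ and each $\rho\in\mathcal E$ with $\rho\ge\eta$, estimate $d_{i,\rho}(\cdot\mid Z_{i,\eta})$ by averaging $128\Lambda$ independent trials.
4. Remove $x$ from $A$ if, for some type $(i,\eta)$, its estimates are below $5/16$ for all $\rho\ge\eta$.

If no good point is found, evaluate arbitrary points from then on.

**Lemma 3.5.** *Under Assumptions 3.1 and 3.2, if $\tau\ge f^*$, then for every $n$ Algorithm 1 satisfies*

$$\mathbb E\sum_{t\le n}\ell_\tau(x_t)\le7n\eta_0+\frac nT+\frac{C(K+1)s\Lambda^5}{\eta_0}.$$

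The outer layer accepts any $(n,\epsilon)$-solver. A solver may behave badly when $\tau<f^*$, so it has to be supervised. Put $L=\lceil2\log(40(K+1)T^2)\rceil$.

A *monitored run* executes the solver. After each of its evaluations $x$, we draw $\xi$ uniformly from $[\epsilon,\epsilon+4n\epsilon]$ and evaluate $x$ another $\lceil L/\xi^2\rceil$ times. These values are hidden from the solver. We compute $\hat\ell$ by substituting their sample means into $\ell_\tau(x)$, and abort the run if $\hat\ell>2\xi$.

The procedure $\mathsf{Test}(\tau)$ performs up to $L$ independent monitored runs. At the first run that completes, it *passes* and returns the uniform distribution on the solver's $n$ evaluations. If all runs abort, it *rejects*.

**Algorithm 2** (Ladder-CBO)

**Input:** an $(n,\epsilon)$-solver and a step $\Delta\in[\epsilon,1]$. Set $\tau_-=-1$. Stop whenever the budget is spent.

1. *Climb.* Test $\tau_+=\min\{1,\tau_-+\Delta\}$. On rejection, set $\tau_-=\tau_+$ and repeat. If the target $1$ is rejected, evaluate arbitrary points from then on.
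2. *Bisect.* While $\tau_+-\tau_->\epsilon$, test the midpoint. It replaces $\tau_+$ on a pass and $\tau_-$ on a rejection.
3. *Commit.* Draw all remaining points from the distribution returned by $\mathsf{Test}(\tau_+)$.

## 4 THEORETICAL ANALYSIS

### 4.1 METRICS

We use the positive regret and the violation, as in Xu et al. [2023] and Phan-Trong et al. [2025]:

$$R_T^+=\sum_{t=1}^T[f(x_t)-f^*]^+,\qquad V_T=\sum_{t=1}^T\max_{1\le i\le K}[c_i(x_t)]^+.$$

Neither metric allows cancellation between rounds, and $V_T$ dominates the cumulative violation of each constraint. The notation $\tilde O$ hides powers of $\log(NKST)$ and constants depending on $p$.

### 4.2 UPPER BOUND

**Lemma 4.1.** *Let $\epsilon\le1$ and $\epsilon^{-2}\le n\le T$. With any $(n,\epsilon)$-solver, Algorithm 2 satisfies*

$$\mathbb EV_T\le CL^3\Big(T\epsilon+\frac{n\epsilon}\Delta\Big),\qquad \mathbb ER_T^+\le CL^3\Big(T\epsilon+\frac{n\epsilon}\Delta+n\Delta\Big).$$

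Each of the roughly $1/\Delta$ rungs costs $n\epsilon$, and the single overshoot of $f^*$ costs $n\Delta$. These balance at $\Delta=\sqrt\epsilon$. The algorithm thus solves about $\epsilon^{-1/2}$ target problems, which accounts for the half dimension in our main theorem.

**Theorem 4.2.** *Let $\mathcal F_0,\dots,\mathcal F_K$ be arbitrary classes satisfying Assumptions 3.1 and 3.2.*

*(a) Ladder-CBO can be tuned so that*

$$\mathbb E[R_T^++V_T]=\tilde O\Big(\big((K+1)S\big)^{\frac2{2p+5}}\ T^{\frac{2p+3}{2p+5}}\Big).$$

*(b) For fixed $K$ and $S$, and any $v\in\big[\frac{p+1}{p+2},\frac{2p+3}{2p+5}\big]$, it can be tuned so that*

$$\mathbb EV_T=\tilde O(T^v),\qquad \mathbb ER_T^+=\tilde O\big(T^{\,2p+3-(2p+4)v}\big).$$

**Remark 4.3.** If $f^*$ is known, Lemma 3.5 with $\tau=f^*$ gives $\tilde O(T^{(p+1)/(p+2)})$ for fixed $K$ and $S$. The whole loss in the exponent therefore comes from not knowing the optimal value.

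### 4.3 LOWER BOUND

Let $p\ge0$ be an integer. Write points as $x=(z,u)\in[0,1]^p\times[0,1]$, and take the known objective $f(z,u)=u$. For a slope $\kappa\ge1$, consider the single constraint

$$c_{a,b}(z,u)=\min\Big\{\epsilon,\ \max\big\{0,\ \|z-a\|_\infty-\epsilon,\ \kappa(b-u)\big\}\Big\},\tag{1}$$

with unknown $a\in[0,1]^p$ and $b\in[0,1]$. This is a ReLU network whose size depends only on $p$. For $p=0$ it is the two-neuron network $[\kappa(b-u)]^+-[\kappa(b-u)-\epsilon]^+$.

**Theorem 4.4.** *Let $\epsilon\le1/4$ and $n=\lfloor1/(4\epsilon)\rfloor^p\epsilon^{-2}$. Suppose that $n\le T\le\kappa n/(272\epsilon)$. For every algorithm there is a constraint of the form (1) on which, with probability at least $1/2$,*

$$V_T\ge\frac{T\epsilon}2\qquad\text{or}\qquad R_T^+\ge\frac{n^2}{35000\,T}.$$

## 5 APPLICATIONS

### 5.1 DESIGNS WITH A MONOTONE VARIABLE

Responses are often monotone in one design variable, such as a dose [Losalka and Scarlett, 2024]. Let $\mathcal M_{p,\kappa}$ consist of the functions $h:[0,1]^{p+1}\to[-1,1]$ that are monotone in $u$ for each $z$, in either direction, and satisfy

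$$|h(z,u)-h(z',u')|\le\|z-z'\|_\infty+\kappa|u-u'|.$$

Under known constraints only the extreme admissible values of $u$ matter. The minimax regret is then that of $p$-dimensional Lipschitz optimization, $\tilde\Theta(T^{(p+1)/(p+2)})$ [Kleinberg et al., 2008].

**Corollary 5.1.** *Fix $p$ and $K\ge1$, let $1\le\kappa\le T^{O(1)}$, and let every $\mathcal F_i$ equal $\mathcal M_{p,\kappa}$. The minimax value of $\mathbb E[R_T^++V_T]$ is $\tilde\Theta(T^{(2p+3)/(2p+5)})$. For $v$ as in Theorem 4.2(b), any algorithm with worst-case $\mathbb EV_T=O(T^v)$ has worst-case $\mathbb ER_T^+=\Omega(T^{\,2p+3-(2p+4)v})$.*

The exponents in both parts of Theorem 4.2 are therefore optimal. At $v=(p+1)/(p+2)$ the regret is linear.

### 5.2 OPTIMISTIC FEASIBILITY RULES

Call an algorithm *optimistic* if, given a known objective, it always minimizes $f$ over a current set, and with probability at least $3/4$ all these sets contain the feasible region. This is the principle behind the LCB conditions of Xu et al. [2023] and Neural-CBO.

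**Corollary 5.2.** *For all large $T$, every algorithm that is optimistic on $\mathcal M_{p,1}$ has worst-case $\mathbb EV_T=\Omega(T^{(p+2)/(p+3)})$. Every algorithm that is optimistic on $\mathcal M_{p,5T}$ has worst-case $\mathbb EV_T\ge T/32$.*

Table 1 collects the rates for $\mathcal M_{p,1}$.

| Setting | Dimension | Rate for $p=0$ |
|---|---|---|
| Known constraints | $p$ | $T^{1/2}$ |
| Unknown constraints, best algorithm | $p+1/2$ | $T^{3/5}$ |
| Unknown constraints, optimistic algorithms | at least $p+1$ | at least $T^{2/3}$ |

*Table 1: Positive regret plus violation, up to logarithms.*

### 5.3 NETWORKS TRAINED ONLINE

Algorithm 1 uses few evaluations, but computing a ghost score enumerates all subsets of $Z$. An online learner removes the need for this enumeration. The argument follows the estimation-to-decisions principle [Foster and Rakhlin, 2020, Foster et al., 2021].

**Proposition 5.3.** *Let Assumptions 3.1 and 3.2 hold. Suppose that predictors $\hat h_{i,t}:\mathcal D_T\to[-1,1]$, computed from the data before round $t$, satisfy*

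$$\mathbb E\sum_{t\le n}\sum_{i=0}^K\big(\hat h_{i,t}(x_t)-h_i(x_t)\big)^2\le H$$

*under every sampling rule. Then there is an algorithm whose expected excess for $\tau\ge f^*$ is at most*

$$2n\eta_0+n/T+64(K+1)sH/\eta_0+\sqrt{nH}.$$

*Each round uses one pass over $\mathcal D_T$, one update of the predictors and at most one simulated run of some $\mathsf{Opt}_i$.*

When $H$ is polylogarithmic in $T$, this solver gives the same exponents as Theorem 4.2. We do not claim that gradient descent achieves such an $H$.

## 6 CONCLUSION

For arbitrary model classes, unknown constraints cost at most half a dimension in positive regret and violation. Small ReLU networks show that this price can be unavoidable. On those networks the optimal rate is reached only by algorithms that deliberately overshoot the optimal value, which optimistic rules never do.

The half dimension is a worst case over classes, and particular classes pay less. The general reduction is statistical rather than computational, and it uses the Gaussian noise model. An efficient implementation without an online learner remains open.

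## A DETAILED THEORETICAL ANALYSIS

We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the chain rule for Gaussian observations. The latter says that if an algorithm is run up to a bounded stopping time on mean functions $h$ and $h'$, then

$$\mathrm{KL}(\mathbb P_h\|\mathbb P_{h'})=\tfrac12\,\mathbb E_h\sum_t\big(h(x_t)-h'(x_t)\big)^2.\tag{2}$$

### A.1 PROOF OF LEMMA 3.4

**Part (a).** Reveal, by real evaluations, the first $r$ entries of every row and the entries read by the run on the drawn set $B$. This takes at most $|Z|r+s/\rho^2$ evaluations and determines $\phi$.

For any $B'\subseteq Z$, we can now decide by simulation whether $\Phi(B')=\phi$. If the simulated run requests an unrevealed entry in row $z$, then it queries $z$ more than $r$ times and more often than $\phi$ records. Its footprint therefore differs from $\phi$. Otherwise the simulation finishes and we compare the footprints. The same procedure decides whether $\Phi_x(B')=\phi$. Enumerating all $B'$ gives $Q(\phi)>0$ and every $P_x(\phi)$.

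**Replacing the dummy row.** Averaging over the drawn set gives

$$\mathbb E_BX(x)=\sum_\phi[Q(\phi)-P_x(\phi)]^+=\mathrm{TV}(Q,P_x).$$

Let $D(x\mid Z)$ be this distance when the dummy row is replaced by $r$ genuine evaluations of $h_i(x)$. If $|g_i(x)|\le6\rho$, the laws of the two rows are within total variation $|g_i(x)|\sqrt r/2\le1/8$. Since $\mathrm{TV}(Q,P_x)\in[0,1]$, it follows that

$$\big|d_{i,\rho}(x\mid Z)-\mathbb ED(x\mid Z)\big|\le1/8.\tag{3}$$

**Part (b).** For each $B\subseteq Z$, the point $x$ is the only $\rho$-optimal point of $h_i$ in $B\cup\{x\}$. With a full genuine row for $x$, the optimizer returns $x$ with probability at least $1/2$. On that event the run limited to $r$ entries has footprint $\bot$. Since $Q(\bot)=0$, we get $\mathbb ED(x\mid Z)\ge1/2$. Now apply (3).

**Part (c).** Fix a seed and a genuine table for all of $Y$. Let $B$ be a uniformly random subset of $Y$, and let $\chi_x=\mathbf 1\{x\in B\}$.

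Take $Z=Y\setminus\{x\}$. Given $\chi_x=0$, the footprint $\Phi(B)$ has law $Q$. Given $\chi_x=1$, its law becomes the genuine-row version of $P_x$ once all footprints mentioning $x$ are merged into $\bot$. These footprints have $Q$-probability zero, so merging them does not change the distance to $Q$. The two conditional laws are therefore at distance $D_x:=D(x\mid Y\setminus\{x\})$.

Each conditional law is at distance $D_x/2$ from their average. Pinsker's inequality then bounds the mutual information by $I(\Phi(B);\chi_x)\ge D_x^2/2$. The variables $\chi_x$ are independent, so

$$\frac12\sum_{x\in Y}D_x^2\le\sum_{x\in Y}I(\Phi(B);\chi_x)\le I(\Phi(B);B)\le\log(\text{number of footprints}).$$

At most $(s/\rho^2)/(r+1)\le576s$ points are queried more than $r$ times. A footprint can thus be described by $576s$ possibly blank (point, count) pairs and one returned point. Each of these items has at most $2Ns/\eta_0^2\le e^\Lambda$ values. Hence $\sum_xD_x^2\le1154s\Lambda$ for every table and seed.

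If the score of $x$ exceeds $1/4$, then (3) gives $\mathbb ED_x>1/8$, and so $\mathbb ED_x^2>1/64$. There are at most $64\cdot1154s\Lambda\le10^5s\Lambda$ such points. ∎

### A.2 PROOF OF LEMMA 3.5

We analyze the search without a limit on the number of evaluations. Truncation can only reduce its excess.

Call an estimate of $g_i(x)$ at stage $\eta$ *accurate* if its error is at most $\eta$. Call a score estimate accurate if its error is less than $1/16$. By the Gaussian tail bound and Hoeffding's inequality, each estimate is inaccurate with conditional probability at most $2e^{-\Lambda}$. There are at most $\Lambda(K+1)(mJ+NJ^2)$ estimates. For $C_0$ large enough, all are accurate with probability at least $1-\eta_0$, and any single classification is accurate with probability at least $3/4$.

An accurate classification reaches stage $\eta$ only if $g(x)\le6\eta$. This is trivial for $\eta=1$, and otherwise it follows from not stopping at stage $2\eta$. Consequently,

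$$x\text{ has type }(i,\eta)\ \Rightarrow\ \eta<g_i(x)\le g(x)\le6\eta,\qquad x\text{ is good}\ \Rightarrow\ g(x)\le3\eta_0.\tag{4}$$

**The point $x^\circ$ survives.** Suppose all estimates are accurate. If $x^\circ$ is drawn, it cannot receive a type by (4), so it is good and the search ends.

Otherwise fix a type $(i,\eta)$. Let $\rho\ge\eta$ be the smallest scale with $g_i(x^\circ)\ge-6\rho$, which exists because $g_i\ge-3$. Then $|g_i(x^\circ)|\le6\rho$. Either $\rho=\eta$ or $g_i(x^\circ)<-3\rho$. In both cases (4) gives $g_i(z)>g_i(x^\circ)+\rho$ for all $z\in Z_{i,\eta}$. By Lemma 3.4(b), the estimated score of $x^\circ$ at scale $\rho$ exceeds $5/16$. No type removes $x^\circ$.

**The active set shrinks.** Condition on the active set $A$ at the start of an epoch, and suppose $|A|>m$. Let $G$ be the event that the epoch's estimates are accurate and no good point is found. Let $A'$ be the next active set.

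For the analysis only, draw an $(m+1)$-th point from $A$ without replacement and classify it. The $m+1$ points and their classification data are exchangeable. Call an index $j$ *exceptional* if all $m+1$ classifications are accurate, every point other than $x_j$ has a type, and one of the following holds:

- $x_j$ is good;
- $x_j$ has type $(i,\eta)$, and $d_{i,\rho}(x_j\mid Y_{i,\eta}\setminus\{x_j\})>1/4$ for some $\rho\ge\eta$. Here $Y_{i,\eta}$ consists of the points of that type among all $m+1$.

If some point is good, at most one index is exceptional. If none is good, apply (4) and Lemma 3.4(c) to each triple $(i,\eta,\rho)$. This gives at most $(K+1)J^2\cdot10^5s\Lambda=m/4$ exceptional indices. By exchangeability, index $m+1$ is exceptional with probability at most $1/4$.

Suppose that $G$ occurs, the extra classification is accurate, and index $m+1$ is not exceptional. Then $x_{m+1}$ has a type $(i,\eta)$, and its scores against $Z_{i,\eta}$ are at most $1/4$ for all $\rho\ge\eta$. Step 4 therefore removes it. Hence $\mathbb P(G,\ x_{m+1}\in A')\le1/2$. Since $x_{m+1}$ is uniform on the undrawn points,

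$$\mathbb E\big[|A'|\mathbf 1_G\big]\le|A|/2.$$

This also holds when $|A|\le m$ and $x^\circ\in A$, because $G$ is then impossible. If $G$ occurs in all $\Lambda$ epochs, the final active set still contains $x^\circ$. That event therefore has probability at most $N2^{-\Lambda}\le\eta_0$.

**The excess.** With probability at least $1-2\eta_0$, all estimates are accurate and a good point is found. We bound the sum of $[g]^+$ on this event.

One classification contributes at most $\sum_\eta6\eta\cdot2\Lambda/\eta^2\le24\Lambda/\eta_0$. By Lemma 3.4(a) and (4), the trials for type $(i,\eta)$ contribute at most

$$\sum_{\rho\ge\eta}128\Lambda\cdot6\eta\cdot\frac{|Z_{i,\eta}|+s}{\rho^2}\le\frac{1024\Lambda(|Z_{i,\eta}|+s)}\eta.$$

An epoch thus contributes $O(m\Lambda/\eta_0)$. Since $J\le\Lambda$, all epochs together contribute $O((K+1)s\Lambda^5/\eta_0)$. Each later round contributes at most $3\eta_0$.

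The complementary event adds at most $2\eta_0\cdot2n$ to the expectation. The bound $\ell_\tau\le[g]^++1/T$ completes the proof. ∎

### A.3 PROOF OF LEMMA 4.1

Put $W=4n\epsilon$ and $\delta=1/(20T^2)$. Then $W\epsilon\ge4$ and $L\ge8$. We let all tests finish even if the budget is spent, which can only increase the losses.

**One check.** Given $x$ and $\xi$, we have $|\hat\ell-\ell_\tau(x)|\le\xi$ except with probability at most $2(K+1)e^{-L/2}\le\delta$. When this inequality holds, an abort implies $\ell_\tau(x)>\xi$, and $\ell_\tau(x)>3\xi$ implies an abort. The probability $\alpha(x)$ that a check at $x$ aborts therefore satisfies

$$\frac{[\ell_\tau(x)/3-\epsilon]^+}{2W}\le\alpha(x)\le\frac{\ell_\tau(x)}W+\delta.\tag{5}$$

In particular, $\ell_\tau(x)\le3\epsilon+24n\epsilon\,\alpha(x)$. The variable $\xi$ is independent of $x$ and of the past. In conditional expectation, a solver step and its check use at most $2+L\,\mathbb E\xi^{-2}\le2+L/(W\epsilon)\le L$ evaluations.

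**One run.** In this paragraph, sums run over the solver steps that are executed. We have $\mathbb E\sum_t\alpha(x_t)=\mathbb P(\text{abort})\le1$. So for every $\tau$, a run has expected length at most $nL$ and expected excess at most $27n\epsilon L$.

A monitored run is a truncation of an unmonitored one. If $\tau\ge f^*$, then (5) and Definition 3.3 give

$$\mathbb P(\text{abort})\le n\epsilon/W+n\delta\le1/2.$$

Since $(1-\alpha)e^\alpha\le1$, the process $\mathbf 1\{\text{no abort through step }t\}\exp\big(\sum_{j\le t}\alpha(x_j)\big)$ is a supermartingale. Thus the probability that the run completes with $\sum_t\alpha(x_t)>L$ is at most $e^{-L}$. Any other completed run returns a distribution with mean excess at most $3\epsilon+24L\epsilon\le25L\epsilon$.

**One test.** Conditionally on the past, a test has expected length at most $nL^2$ and expected excess at most $27n\epsilon L^2$. It can fail in two ways:

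- It rejects a target $\tau\ge f^*$. This has probability at most $2^{-L}\le\delta$.
- It returns a distribution with mean excess above $25L\epsilon$. This has probability at most $Le^{-L}\le\delta$.

**The ladder.** There are at most $\lceil2/\Delta\rceil+\lceil\log_2(1/\epsilon)\rceil\le\min\{3/\Delta+L,\,5T\}$ tests. The event that some test fails adds at most $10T\delta\cdot2T=1\le T\epsilon$ to either expected loss.

For every $x$ and $\tau$,

$$\max_i[c_i(x)]^+\le\ell_\tau(x),\qquad[f(x)-f^*]^+\le\ell_\tau(x)+[\tau-f^*]^+.\tag{6}$$

The tests have total expected excess at most $27n\epsilon L^2(3/\Delta+L)$. If no test fails, the commit phase has expected excess at most $25LT\epsilon$. Since $n\le T$, this proves the violation bound.

It remains to bound the last term of (6). Until the first false rejection, $\tau_-\le f^*$. Among the tests started before that moment, at most one climbing test has $\tau>f^*$, and it overshoots by at most $\Delta$. The $j$-th bisection test overshoots by at most $2^{-j}\Delta$. These overshoots sum to at most $2\Delta$, and each is determined before its test begins. They therefore add at most $2\Delta nL^2$ to the expected regret. In the commit phase $\tau_+\le f^*+\epsilon$, which adds at most $T\epsilon$. ∎

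### A.4 PROOF OF THEOREM 4.2

Given $\epsilon\in[T^{-1/2},1]$, choose the power of two $\eta_0\in(\epsilon/32,\epsilon/16]$. The first two terms in Lemma 3.5 sum to at most $3n\epsilon/4$. Hence Algorithm 1 is an $(n,\epsilon)$-solver for

$$n=\lceil M\epsilon^{-p-2}\rceil\ge\epsilon^{-2},\qquad M=C_p(K+1)S\log^5\big(2N(K+1)ST\big),$$

where $C_p\ge1$ depends only on $p$.

For part (a), take $\epsilon=(M/T)^{2/(2p+5)}$. If $\epsilon>1/4$, the claim follows from $R_T^++V_T\le3T$. Otherwise $n\le2T\sqrt\epsilon\le T$. Lemma 4.1 with $\Delta=\sqrt\epsilon$ bounds both losses by $CL^3T\epsilon$.

For part (b), take $\epsilon=(2M)^{1/(p+2)}T^{v-1}$. The claim is trivial if $\epsilon>1$. Otherwise $n\le T^{(1-v)(p+2)}\le T$. Lemma 4.1 with $\Delta=\max\{\epsilon,n/T\}$ gives $\mathbb EV_T=\tilde O(T^v)$ and $\mathbb ER_T^+=\tilde O(T^v+n^2/T)$. In the stated range of $v$, both $T^v$ and $n^2/T$ are at most $T^{2p+3-(2p+4)v}$. ∎

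### A.5 PROOF OF THEOREM 4.4

**The instances.** Choose $k=\lfloor1/(4\epsilon)\rfloor^p$ centers $a\in[0,1]^p$ whose open cubes $\{\|z-a\|_\infty<2\epsilon\}$ are disjoint. Set

$$r=\Big\lceil\frac1{8\epsilon^2}\Big\rceil,\qquad m=\Big\lceil\frac{16T}{rk}\Big\rceil,\qquad\Delta=\frac1{2m},$$

and let $b$ range over $\{1/m,2/m,\dots,1\}$. We have $r\le1/(4\epsilon^2)\le T/2$ and $n/8\le rk\le n/4$. It follows that $m\le17T/(rk)$ and $\Delta\ge n/(272T)\ge\epsilon/\kappa$.

Under $c_{a,b}$ the optimal value is $b$. The constraint takes values in $[0,\epsilon]$ and equals $\epsilon$ outside

$$U_{a,b}=\{(z,u):\ \|z-a\|_\infty<2\epsilon,\ u>b-\Delta\}.$$

Let $\sigma_{a,b}$ be the time of the $r$-th evaluation in $U_{a,b}$, or $\infty$ if there is none. Define the event

$$E_{a,b}=\Big\{\sigma_{a,b}\le T\ \text{ and }\sum_{t\le\sigma_{a,b}}[u_t-b]^+<\frac{kr\Delta}{16}\Big\}.$$

**A counting argument.** We claim that for any sequence of $T$ points, $E_{a,b}$ holds for at most a quarter of the $km$ pairs.

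Call a pair *crowded* if at least $r/2$ of the points lie in $U_{a,b}\cap\{u\le b+\Delta\}$. These sets are disjoint, so at most $2T/r\le km/8$ pairs are crowded.

Now fix $b$, and suppose that $E_{a,b}$ holds for $j\ge1$ uncrowded pairs. For each of them, more than $r/2$ of the first $r$ evaluations in $U_{a,b}$ have $u>b+\Delta$. The cubes are disjoint, so at the largest of the $j$ times $\sigma_{a,b}$, the sum of $[u_t-b]^+$ is at least $jr\Delta/2$. The definition of $E_{a,b}$ then forces $j<k/8$. Summing over $b$ proves the claim.

**Change of measure.** Let $\mathbb P_0$ be the law of the algorithm when the constraint observations have the constant mean $\epsilon$. By the claim, some pair satisfies $\mathbb P_0(E_{a,b})\le1/4$.

The event $E_{a,b}$ is determined by the history up to time $\min\{\sigma_{a,b},T\}$. That history contains at most $r$ evaluations in $U_{a,b}$. By (2), the divergence between its laws under $\mathbb P_0$ and under $c_{a,b}$ is at most $r\epsilon^2/2\le1/8$. By Pinsker's inequality, $E_{a,b}$ has probability at most $1/2$ under $c_{a,b}$.

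Outside $E_{a,b}$ there are two cases. If $\sigma_{a,b}>T$, then $V_T\ge(T-r)\epsilon\ge T\epsilon/2$. Otherwise

$$R_T^+\ge\frac{kr\Delta}{16}\ge\frac1{16}\cdot\frac n8\cdot\frac n{272T}\ge\frac{n^2}{35000\,T}.\qquad∎$$

### A.6 PROOFS OF THE RESULTS IN SECTION 5

**Proof of Corollary 5.1.** We first verify Assumption 3.1. Partition $[0,1]^p$ into $O_p(\rho^{-p})$ cubes of side at most $\rho/4$. Among the points of $A$ whose $z$-coordinate lies in a given cube, keep one with the smallest $u$ and one with the largest $u$. By monotonicity in $u$ and the Lipschitz condition in $z$, some kept point is within $\rho/4$ of $\min_Ah$.

Median elimination finds a $\rho/2$-best arm among $k$ arms with probability at least $1/2$, using $O(k/\rho^2)$ samples [Even-Dar et al., 2006]. Its proof uses only sub-Gaussian tails. So Assumption 3.1 holds with $S$ depending only on $p$. A grid satisfies Assumption 3.2 with $\log N=O_p(\log(\kappa T))$, and Theorem 4.2 gives the upper bound.

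For the lower bound, note that $f=u$ and the constraints (1) lie in $\mathcal M_{p,\kappa}$. Set any further constraints to zero. Suppose that $\mathbb EV_T\le C_1T^v$ on all instances, with $C_1\ge1$. Take $\epsilon=8C_1T^{v-1}$, which is at most $1/4$ for large $T$. Then

$$8^{-p}\epsilon^{-p-2}\le n\le\epsilon^{-p-2}\le T.$$

Since $(1-v)(p+3)>1$, we also have $272T\epsilon\le n$ for large $T$, so Theorem 4.4 applies. Markov's inequality gives $\mathbb P(V_T\ge T\epsilon/2)\le1/4$. Hence, on the hard instance,

$$\mathbb ER_T^+\ge\frac{n^2}{140000\,T}=\Omega\big(T^{\,2p+3-(2p+4)v}\big).$$

Taking $C_1=1$ and $v=(2p+3)/(2p+5)$ gives the lower bound on the sum. ∎

**Proof of Corollary 5.2.** With a known objective, an optimistic algorithm has $R_T^+=0$ with probability at least $3/4$. Whenever Theorem 4.4 applies, some instance therefore has $V_T\ge T\epsilon/2$ with probability at least $1/4$. For $\kappa=1$ and large $T$, the theorem applies with $\epsilon=(272\cdot8^pT)^{-1/(p+3)}$. For $\kappa=5T$, it applies with $\epsilon=1/4$ and $n=16$. ∎

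**Proof of Proposition 5.3.** In round $t$, put $\hat g_i=\hat h_{i,t}-\theta_i$ and $\hat g=\max_i\hat g_i$. If some point has $\hat g\le2\eta_0$, evaluate it. Otherwise $\mathcal D_T$ is covered by the cells

$$A_{i,\eta}=\{x:\ \hat g(x)=\hat g_i(x)\in(2\eta,4\eta]\},\qquad0\le i\le K,\quad\eta\in\mathcal E.$$

For a nonempty cell, consider a run of $\mathsf{Opt}_i(A_{i,\eta},\eta)$ on observations simulated from $\hat h_{i,t}$. Pad its list of queries to length $s/\eta^2$ with points of the cell, and append $s/\eta^2$ copies of its output. Let $\nu_{i,\eta}(x)$ be the expected multiplicity of $x$ in this list. Let $\nu$ be the sum of these measures and $|\nu|$ its total mass. We evaluate $x_t\sim\nu/|\nu|$. To draw it, pick a nonempty cell with probability proportional to $\eta^{-2}$, simulate one run, and take a uniform entry of the list.

Let $A_{i,\eta}$ be a cell containing $x^\circ$. We claim that

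$$\sum_x\nu_{i,\eta}(x)\big(\hat g_i(x)-g_i(x)\big)^2\ge1/4.$$

Suppose the queries contribute less than $1/4$ to this sum. By (2), the simulated run is then within total variation $1/4$ of a run on $h_i$. Its output therefore has $g_i\le\eta$ with probability at least $1/4$. Since $\hat g_i>2\eta$ on the cell, the appended copies contribute at least $s/4$. This proves the claim.

Let $e_t$ be the conditional expectation of $\sum_i(\hat h_{i,t}(x_t)-h_i(x_t))^2$ given the past. In a round that samples from $\nu$, the claim gives $e_t\ge1/(4|\nu|)$. Hence

$$\mathbb E[\hat g(x_t)\mid\text{past}]\le\frac1{|\nu|}\sum_{i,\eta}4\eta\cdot\frac{2s}{\eta^2}\le\frac{64(K+1)s}{\eta_0}\,e_t.$$

In every other round, $\hat g(x_t)\le2\eta_0$. Finally, $\ell_\tau\le[\hat g]^++\max_i|\hat g_i-g_i|+1/T$. Sum this over $t$ and take expectations. By the Cauchy–Schwarz inequality, the middle term contributes at most $\sqrt{nH}$, which gives the stated bound. ∎
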